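\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,enumitem,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Reg}{\mathfrak{R}}

\title{\Large\textbf{Minimax Policy Learning with Persistent Cluster Effects}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies reinforcement learning with clustered data when the unobserved effect shared by a cluster persists over time, so that trajectories are no longer Markov. We determine how the minimax regret depends on the number of clusters $n$ and on their size $M\ge2$. The rates are sharp up to logarithms and factors polynomial in the model size, over a superpolynomial range of $n$, and require no separation or observability condition. The regret is (i) $n^{-1/2}+n^{-1/4}M^{-1}$ under a time-invariant effect, and (ii) $n^{-1/2}+M^{-1}$ once serially independent common shocks are added. With $N$ subjects in clusters of equal size, the best rates are therefore $N^{-2/5}$ and $N^{-1/3}$. We then construct a design with unequal cluster sizes that attains $N^{-1/2}$ in both cases. Relative to a finite policy class, it does so under an arbitrary cluster-level process.
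\end{abstract}

\noindent{\bf Key Words:} Reinforcement learning, clustered data, latent Markov decision processes, minimax regret.

\section{Introduction}

Subjects in sequential studies are often recruited in clusters, such as interns within hospitals. \citet{hu} formalized this setting as a clustered Markov decision process (MDP) and developed a generalized fitted Q-iteration (GFQI) for it. Their theory needs the residual process shared by a cluster to be independent over time, so that each trajectory is an MDP. However, the evidence of clustering that they report from the Intern Health Study consists of institution-level random intercepts, and a random intercept does not change over time. Under such an effect, a subject's past is informative about the cluster. The optimal policy then depends on the whole history, and Q-learning on the current state does not target it.

Persistence also changes the role of clustering. With one subject per cluster, the model is a latent MDP, which can require exponentially many trajectories to learn \citep{kwon21}. Subjects from a common cluster carry information that independent subjects lack. This raises the basic design question for reinforcement learning (RL) with clustered data: how many clusters are needed, and how many subjects in each?

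Our contributions are as follows.
\begin{enumerate}[leftmargin=*]
\item \textbf{Methodologically}, we give two algorithms that choose behavior policies adaptively. One uses the joint likelihood of a cluster. The other assembles artificial trajectories within clusters and needs no model for the dependence.
\item \textbf{Theoretically}, we prove upper and lower bounds that match in both $n$ and $M$; see Table~\ref{tab}. They reveal an interaction between the two kinds of effect. Either a persistent effect or the transient shocks of \citet{hu} can be handled with polynomially many clusters of size two. When both are present, no fixed cluster size suffices.
\item \textbf{For study design}, we show that every design with equal cluster sizes loses a power of the number of subjects. Cluster sizes on a geometric scale recover the parametric rate.
\end{enumerate}

\section{Related works}

We discuss statistical methods for clustered data, and then RL with latent variables.

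\subsection{Clustered Data}
Generalized estimating equations \citep{liang} and random-effects models \citep{laird} are the standard tools for clustered outcomes. GFQI brings the former to RL, with a regret bound that does not involve the cluster size. In cluster randomized trials, variation in cluster size is ordinarily a loss of efficiency \citep{eldridge}. Theorem~\ref{thm3} reaches the opposite conclusion for our problem.

\citet{vs} identify nonparametric mixtures from groups of observations that share a component. Step~1 in the proof of Proposition~\ref{prop1} is a quantitative version of an idea from that work: the law of a pair determines the span of the components. The exponent $1/4$ is familiar from the estimation of overfitted mixing distributions \citep{chen95}. Here it governs the value of a policy.

\subsection{Reinforcement Learning}
Two lines of work are closest to ours.
\begin{enumerate}[leftmargin=*]
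\item \textbf{\textit{Latent and partially observable MDPs}}. With $K$ latent values, \citet{kwon21} prove a lower bound that is exponential in $K$, and \citet{kwon24} give an assumption-free upper bound, also exponential in $K$. Polynomial guarantees have been obtained under separation of the latent MDPs \citep{brunskill,chen24}, revealing observations \citep{liu}, latent states disclosed in hindsight \citep{lee}, or repeated observations of distinguishable latent states \citep{guo}. Offline, \citet{zj} assume coverage of both beliefs and outcomes. Our theorems use none of these conditions. Algorithm~\ref{alg1} follows the likelihood-based exploration of \citet{liu} and \citet{kwon24}; its rate comes from Proposition~\ref{prop1}. Our lower bounds build on the combination lock of \citet{kwon21} and on parity constructions such as that of \citet{mossel}.
\item \textbf{\textit{Artificial trajectories}}. Evaluating many policies on reusable transitions goes back to \citet{kearns} and \citet{fonteneau}. Algorithm~\ref{alg2} does this within each cluster. It selects behavior policies by multiplicative weights \citep{freund} and combines cluster sizes by multilevel Monte Carlo \citep{giles}.
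\end{enumerate}

\section{Clustered Markov Decision Processes with Latent Effects}

Consider finite state and action spaces $\mathcal S$ and $\mathcal A$, a horizon $T$ and a fixed initial state $s_1$. A trajectory $\tau=(s_1,a_1,\dots,s_T,a_T,s_{T+1})$ has a known return $R(\tau)=\sum_t r_t(s_t,a_t,s_{t+1})\in[0,1]$, with $r_t\ge0$. Discrete random rewards can be recorded in the state, and a random initial state costs one extra period.

Each cluster independently draws an unobserved process $e=(e_1,\dots,e_T)$, which actions do not affect. Given $e$, its subjects move independently according to $S_{t+1}\sim\cT_t(\bullet|A_t,S_t,e_t)$. Except where stated otherwise, $e_t=(Z_t,\xi_t)$. Here $Z_t$ takes $K$ values, and the shocks $\xi_t$ are i.i.d.\ uniform on $[0,1]$ and independent of $(Z_t)_t$. The kernels and the law of $(Z_t)_t$ are unknown. We distinguish four types of effect.
\begin{itemize}[leftmargin=*]
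\item \textbf{Transient}: $K=1$. This is the common-residual model of \citet{hu}.
\item \textbf{Persistent}: $Z_t=Z$ for all $t$, and the kernels do not depend on $\xi_t$.
\item \textbf{Mixed}: $Z_t=Z$ for all $t$, and the kernels depend arbitrarily on $(Z,\xi_t)$.
\item \textbf{Markov}: $(Z_t)_t$ is a Markov chain, possibly inhomogeneous. This includes the other three.
\end{itemize}

As in \citet{hu}, a policy $\pi$ may use the subject's own history, but not those of other subjects. In model $\theta$, let $P^\pi_\theta$ be the law of the trajectory of one subject from a new cluster, and let $\cV_\theta(\pi)$ be its expected return. The regret of $\widehat\pi$ is $\max_\pi\cV_\theta(\pi)-\cV_\theta(\widehat\pi)$. We write $P^{b,M}_\theta$ for the law of a cluster whose $M$ subjects independently follow the policy $b$. A mixture of policies, in which each subject draws a component at the outset, is again a policy.

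The investigator knows $\mathcal S,\mathcal A,T,K,R$ and the type of effect, and enrolls clusters sequentially. During the study, each action may depend on everything observed so far. Let $d\ge5$ be a common bound on $|\mathcal S|,|\mathcal A|,T$ and $K$. For each type, $\Reg(n,M)$ is the minimax expected regret over all such problems, given $n$ clusters of size $M$. All constants in $O(\cdot)$ are universal.

\section{Policy Learning Algorithms}

We describe one algorithm for persistent effects and one for general effects. Both involve exhaustive searches, and we make no claim of computational efficiency.

\smallskip\noindent\textbf{Algorithm I (Cluster likelihood)}. A \emph{reaching policy} of a persistent model is indexed by $(z,t,x,a)$ with $t\le T$. It is a deterministic policy that maximizes the probability of $S_t=x$ given $Z=z$, and takes action $a$ at time $t$. We fix one for each index. Put $Q=2n^2Md^2$, and let $\Theta_Q$ contain the persistent models whose probabilities are all multiples of $1/Q$. Set
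\[
\beta=\log(n^2|\Theta_Q|),\qquad J=d^4\lceil\log_2(7nd^4Q^d)\rceil+1 .
\]
If $n<J$, an arbitrary policy is returned. Otherwise we run Algorithm~\ref{alg1}.

\begin{algorithm}[ht]
\caption{Exploration by cluster likelihood}\label{alg1}
\begin{algorithmic}[1]
\State Let $\mu_0$ be any deterministic policy.
\For{$j=1,\dots,J$}
\State Enroll $\lfloor n/J\rfloor$ clusters under $b_j$, the uniform mixture of $\mu_0,\dots,\mu_{j-1}$.
\State Let $\mathcal C_j\subseteq\Theta_Q$ contain the models whose log-likelihood on these clusters is within $2\beta$ of the maximum.
\State Maximize $\|P^\pi_{\theta'}-P^\pi_{\theta''}\|_1$ over $\theta',\theta''\in\mathcal C_j$ and deterministic $\pi$. Call the maximum $\Delta_j$ and the maximizer $(\theta'_j,\theta''_j,\pi_j)$.
\State Let $\mu_j$ be the uniform mixture of $\pi_j$ and the reaching policies of $\theta'_j$ and $\theta''_j$.
\EndFor
\State \Return an optimal policy of any model in $\mathcal C_j$, where $j$ minimizes $\Delta_j$.
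\end{algorithmic}
\end{algorithm}

\smallskip\noindent\textbf{Algorithm II (Multilevel stitching)}. Take disjoint ordered groups $\cG_1,\dots,\cG_T$ of subjects from one cluster. To \emph{stitch} a trajectory for $\pi$, start at $s_1$. At time $t$, choose $a_t$ by applying $\pi$ to the history built so far. Then find the first member of $\cG_t$ with $(S_t,A_t)=(s_t,a_t)$, and copy its next state. Stitching \emph{fails} if there is no such member. Because all the transitions come from one cluster, they share the same $e$.

A \emph{block of width $g$} consists of $T$ groups of $g$ subjects. Algorithm~\ref{alg2} takes a finite policy class $\Pi$, widths $g_0,\dots,g_L$ and counts $n_0,\dots,n_L$. It uses a large cluster only to estimate the return that smaller clusters lose through failures.

\begin{algorithm}[ht]
\caption{Multilevel stitching}\label{alg2}
\begin{algorithmic}[1]
\For{$l=0,\dots,L$ and $j=1,\dots,n_l$}
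\State Let $\mu_{l,j}(\pi)\propto2^{\sum_{i<j}f_{l,i}(\pi)}$ on $\Pi$.
\State Enroll a cluster consisting of one block of width $g_l$ that follows the mixture $\mu_{l,j}$.
\State For each $\pi\in\Pi$, let $f_{l,j}(\pi)$ indicate that stitching fails in this cluster.
\EndFor
\For{$l=0,\dots,L$}
\State Enroll $n_l$ new clusters, each consisting of blocks $0,\dots,l$. Block $i$ has width $g_i$ and follows $\mu_{i,j}$, with $j\le n_i$ drawn uniformly and afresh for each block.
\State In each cluster, form $\cG_t$ by pooling the $t$th groups, lower blocks first.
\State Let $Y_l(\pi)$ be the stitched return if stitching succeeds and uses block $l$, and $0$ otherwise. Let $\overline Y_l(\pi)$ be its average over the $n_l$ clusters.
\EndFor
\State \Return a maximizer $\widehat\pi$ of $\sum_l\overline Y_l(\pi)$ over $\Pi$.
\end{algorithmic}
\end{algorithm}

\section{Statistical Properties}

We first analyze clusters of a common size, and then the allocation of a fixed number of subjects. Table~\ref{tab} summarizes the results. Its first row is included for comparison: one subject per cluster yields an ordinary MDP, for which the rate is known \citep{azar}. Proofs are in the Appendix.

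\begin{table}[ht]\centering
\begin{tabular}{c|c|c|c}\toprule
Effect & $n$ clusters of & $N$ subjects, & $N$ subjects,\\
 & size $M\ge2$ & best common size & unequal sizes\\\midrule
Transient & $n^{-1/2}$ & $N^{-1/2}$ & $N^{-1/2}$\\
Persistent & $n^{-1/2}+n^{-1/4}M^{-1}$ & $N^{-2/5}$ & $N^{-1/2}$\\
Mixed or Markov & $n^{-1/2}+M^{-1}$ & $N^{-1/3}$ & $N^{-1/2}$\\\bottomrule
\end{tabular}
\caption{Minimax regret, up to logarithms and factors polynomial in $d$, in the ranges of sample size stated in the theorems.}\label{tab}
\end{table}

\subsection{Regret under persistent effects}

\begin{theorem}[Persistent effects]\label{thm1}
Suppose the effect is persistent.
\begin{enumerate}[leftmargin=*]
\item \textbf{Attainability}: For all $n\ge1$ and $M\ge2$, Algorithm~\ref{alg1} has expected regret
\[
O\Big(d^{36}\log^4(nMd)\Big[\frac1{\sqrt n}+\frac1{Mn^{1/4}}\Big]\Big).
\]
\item \textbf{Optimality}: If $n\le2^{d-5}$, then $\Reg(n,1)\ge1/(4d)$ and, for every $M$,
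\[
\Reg(n,M)\ge\max\Big\{\frac1{16\sqrt n},\ \frac1{8d^2Mn^{1/4}}\Big\}.
\]
\end{enumerate}
\end{theorem}

Thus the rate is $n^{-1/4}$ for every fixed $M\ge2$, and it becomes parametric when $M$ reaches the order $n^{1/4}$. We have not optimized the power of $d$. Some restriction on $n$ in the lower bound is unavoidable, because importance sampling attains $n^{-1/2}$ with a prefactor exponential in $T$. The theorem identifies the best exponents of $n$ and $M$ that are compatible with a polynomial prefactor.

The second term arises from a region that a subject enters with probability $p\ll1/M$, and in which a lone subject learns nothing. Two subjects enter together with probability of order $(Mp)^2$. If other clusters produce similar records, a perturbation of this size is detectable only when $n(Mp)^4\gtrsim1$.

The upper bound rests on a comparison inequality. Let $\cH_t(s)$ be the set of histories $h=(s_1,a_1,\dots,s_t)$ with $s_t=s$. Write $\pi(h)$ for the product of the action probabilities along $h$, and $\pi(h,a)=\pi(h)\pi(a|h)$. Let $\ell(h)\in[0,1]^K$ have entries $\ell_z(h)=\prod_{j<t}\cT_j(s_{j+1}|a_j,s_j,z)$, computed under $\theta$. Define
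\[
\cN^\pi_{t,s,a}(v)=\sum_{h\in\cH_t(s)}\pi(h,a)\,|v^\top\ell(h)|,\qquad v\in\mathbb R^K .
\]
We say that $b$ \emph{covers $\pi$ with constant $C\ge1$ under $\theta$} if $\cN^\pi_{t,s,a}(v)\le C\cN^b_{t,s,a}(v)$ for all $t,s,a,v$. For $K=1$, this is the usual bound on the ratio of state-action distributions.

\begin{proposition}\label{prop1}
Let $\theta,\theta'$ be persistent models and $M\ge2$. Suppose that, under $\theta$, the policy $b$ covers $\pi$ and every reaching policy of $\theta'$ with constant $C$. Then, with $\eta=\|P^{b,M}_\theta-P^{b,M}_{\theta'}\|_1$,
\[
\|P^\pi_\theta-P^\pi_{\theta'}\|_1\le74\,C^3d^4\,\eta+24\,C^2d^{11/2}\,\frac{\sqrt\eta}{M}.
\]
\end{proposition}

The inequality involves neither the smallest mixing weight nor any separation between latent values. Algorithm~\ref{alg1} constructs the coverage that it requires. The proposition also applies to offline data. If one behavior policy covers all policies with constant $C$, then planning in the maximum likelihood model attains the rate of Theorem~\ref{thm1}, with a prefactor polynomial in $C$ and $d$.

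\subsection{Regret under mixed and Markov effects}

\begin{theorem}[Mixed and Markov effects]\label{thm2}
Let $k=\lfloor\log_2d\rfloor$ for mixed effects and $k=\lfloor d/2\rfloor$ for Markov effects.
\begin{enumerate}[leftmargin=*]
\item \textbf{Attainability}: For all $n$ and $M$,
\[
\Reg(n,M)=O\Big(\sqrt{\frac{d^5\log(nd)}n}+\frac{d^4}M\Big).
\]
\item \textbf{Optimality}: If $n\le(d/k)^k/4$, then for every $M$,
\[
\Reg(n,M)\ge\max\Big\{\frac1{16\sqrt n},\ \frac1{4M}\Big\}.
\]
\end{enumerate}
\end{theorem}

The range of $n$ is superpolynomial in $d$ for mixed effects and exponential for Markov effects. We do not know whether the former range can be enlarged substantially.

Persistent and mixed models give exactly the same family of laws for a single subject, since the shocks can be averaged into the kernels. The gap between Theorems~\ref{thm1} and~\ref{thm2} is therefore caused entirely by the dependence within clusters. A cluster passes through time $t$ only once. It cannot reveal whether a shared outcome at that time came from $Z$, which matters later, or from the shock, which does not.

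\subsection{The choice of cluster sizes}

\begin{theorem}[Cluster sizes]\label{thm3}
Suppose at most $N\ge2$ subjects can be enrolled.
\begin{enumerate}[leftmargin=*]
\item \textbf{Equal sizes}: Let $N$ satisfy the restriction on $n$ in the relevant lower bound above. Up to logarithms and factors polynomial in $d$, $\min_{nM\le N}\Reg(n,M)$ equals $N^{-2/5}$ for persistent effects, and $N^{-1/3}$ for mixed or Markov effects. These rates are attained at $M\asymp N^{1/5}$ and $M\asymp N^{1/3}$, respectively.
\item \textbf{Unequal sizes}: Let $e$ have an arbitrary distribution and let $\Pi$ be finite. Run Algorithm~\ref{alg2} with $g_l=2^l$ and $n_l=2^{2L-l}$, where $L\ge0$ is the largest integer with $3T(L+1)4^L\le N$; if there is none, return any policy. Then
\[
\max_{\pi\in\Pi}\cV(\pi)-\E\cV(\widehat\pi)=O\Big(\{d^3+\log(N|\Pi|)\}\sqrt{\frac{d\log^3N}N}\Big).
\]
For each of the four types, a suitable $\Pi$ gives expected regret $O(d^{11/2}\log^{5/2}(Nd)/\sqrt N)$ against all policies. No design has worst-case expected regret below $1/(16\sqrt N)$.
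\end{enumerate}
\end{theorem}

Many clusters are needed to learn the distribution of the effect, and large clusters are needed to explore states that are rarely reached. A common size must serve both purposes. The design in the second part separates them, spending about the same number of subjects at each scale up to order $\sqrt N$.

\appendix
\section{Proofs}

We begin with two lemmas, and then prove the results in the order in which they are needed.

\subsection{Preliminaries}

\begin{lemma}\label{stitch}
Condition on $e$, and suppose the subjects follow fixed policies independently. Let $q_t(s,a)$ be the probability that no member of $\cG_t$ has $(S_t,A_t)=(s,a)$, and let $P^\pi_e$ be the trajectory law of $\pi$ given $e$. Stitching succeeds and outputs $\tau$ with probability
\[
P^\pi_e(\tau)\prod_{t=1}^T\{1-q_t(s_t,a_t)\}.
\]
If stitching starts from a given history at a later time, the same formula holds with only the factors for the remaining times.
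\end{lemma}
\begin{proof}
Given $e$, the group $\cG_t$ is independent of the history stitched from earlier groups. Which member is selected depends only on states and actions up to time $t$. Hence the copied state has law $\cT_t(\bullet|a_t,s_t,e_t)$. Multiplying over $t$ gives the formula.
\end{proof}

\begin{lemma}\label{root}
For each type of effect, any design with at most $n$ clusters has worst-case expected regret at least $1/(16\sqrt n)$.
\end{lemma}
\begin{proof}
Take $T=1$ and a cluster-wide bit with mean $1/2\pm\epsilon$, where $\epsilon=1/(8\sqrt n)$. The bit can be generated by $Z$ or by $\xi_1$. The return is $1$ if the binary action equals the bit, and $0$ otherwise. Even if all $n$ bits are observed, the Kullback--Leibler divergence between the two cases is at most $4n\epsilon^2/(1/4-\epsilon^2)<1/2$. By Pinsker's inequality, in one of them the inferior action is chosen with probability at least $1/4$. That action loses $2\epsilon$.
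\end{proof}

\subsection{Proof of Proposition \ref{prop1}}

Let $w_z$ be the probability of $Z=z$. Primes refer to $\theta'$. Let $p_{z,t}(s)$ and $p_{z,t}(s,a)$ be the probabilities, under $b$ and given $Z=z$, of $S_t=s$ and of $(S_t,A_t)=(s,a)$. Put
\[
m=\lfloor M/2\rfloor,\qquad g=\lfloor(M-1)/T\rfloor,\qquad q_{z,t}(s,a)=\{1-p_{z,t}(s,a)\}^g,
\]
with $0^0=1$. Then $m\ge M/3$ and $g+1\ge M/T$.

Call a latent value $k$ of $\theta'$ \emph{heavy} if $w'_k>36C^2T^2\eta$. In Steps 1--3 we fix a heavy $k$ and write $\kappa=\sqrt{\eta/w'_k}$, so that $6CT\kappa<1$.

\smallskip\noindent\textbf{Step 1: approximation under $b$.} Fix $t\le T$ and $s$. Choose $u_{t,s}\in\mathbb R^K$ to minimize $\sum_{h\in\cH_t(s)}b(h)|\ell'_k(h)-u^\top\ell(h)|$ over $u$. For $h\in\cH_t(s)$ and any policy $\varpi$, define
\[
\varepsilon_k(h)=\ell'_k(h)-u_{t,s}^\top\ell(h),\qquad
\cE^\varpi_t(s)=\sum_{h\in\cH_t(s)}\varpi(h)|\varepsilon_k(h)| .
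\]
At $t=1$ there is a single history, and $\varepsilon_k$ vanishes on it. We claim that
\begin{equation}\label{rel}
\cE^b_t(s)\le\kappa\{p'_{k,t}(s)+1/m\}.
\end{equation}

By duality between $\ell_1$ and $\ell_\infty$, there is a function $f:\cH_t(s)\to[-1,1]$ with
\[
\sum_hb(h)f(h)\ell(h)=0,\qquad \sum_hb(h)f(h)\ell'_k(h)=\cE^b_t(s).
\]
Let $W_1$ be $f$ evaluated at the history of the first of the subjects $1,\dots,m$ with $S_t=s$, and set $W_1=0$ if there is none. Define $W_2$ in the same way from subjects $m+1,\dots,2m$. Given $Z=z$, these variables are independent, each with mean
\[
\omega(p_{z,t}(s))\sum_hb(h)f(h)\ell_z(h),\qquad \omega(p)=\sum_{i=0}^{m-1}(1-p)^i\ge\frac1{p+1/m}.
\]
The inequality follows from $(1-p)^m\le1/(1+mp)$. So $\E W_1W_2$ is zero under $\theta$. Under $\theta'$ it is a weighted sum of squares, and is at least $w'_k\{\omega(p'_{k,t}(s))\cE^b_t(s)\}^2$. The two expectations differ by at most $\eta$, which proves \eqref{rel}.

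\smallskip\noindent\textbf{Step 2: approximation under covered policies.} For $h\in\cH_j(s)$ and $j<T$, the product form of the likelihoods gives
\begin{equation}\label{rec}
\varepsilon_k(h,a,s')=\cT'_j(s'|a,s,k)\,\varepsilon_k(h)+v_{j,s,a,s'}^\top\ell(h),
\end{equation}
where the $z$th entry of $v_{j,s,a,s'}$ is $\cT'_j(s'|a,s,k)u_{j,s}(z)-\cT_j(s'|a,s,z)u_{j+1,s'}(z)$.

Fix $t\le T$ and a state $x$. For $j\le t$, let $U_j(s)$ be the largest probability of moving from $S_j=s$ to $S_t=x$ in the MDP $k$ of $\theta'$. For every action $a$,
\begin{equation}\label{super}
\sum_{s'}\cT'_j(s'|a,s,k)U_{j+1}(s')\le U_j(s).
\end{equation}
Define $\Lambda=U_1(s_1)+d/m$ and
\[
X^\varpi_j=\sum_s\cE^\varpi_j(s)U_j(s),\qquad
D^\varpi_j=\sum_{s,a,s'}\cN^\varpi_{j,s,a}(v_{j,s,a,s'})U_{j+1}(s').
\]
Apply the triangle inequality to \eqref{rec} in both directions and use \eqref{super}. This gives
\[
X^\varpi_{j+1}\le X^\varpi_j+D^\varpi_j,\qquad D^b_j\le X^b_j+X^b_{j+1}.
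\]
By \eqref{super}, $\sum_sp'_{k,j}(s)U_j(s)\le U_1(s_1)$, so \eqref{rel} yields $X^b_j\le\kappa\Lambda$. If $b$ covers $\varpi$ with constant $C$, then $D^\varpi_j\le CD^b_j\le2C\kappa\Lambda$. Since $X^\varpi_1=0$ and $X^\varpi_t=\cE^\varpi_t(x)$, we obtain
\begin{equation}\label{prop}
\cE^b_t(x)\le\kappa\Lambda,\qquad\cE^\varpi_t(x)\le2CT\kappa\Lambda .
\end{equation}

\smallskip\noindent\textbf{Step 3: coverage passes to $\theta'$.} Let $\varpi$ be the reaching policy of $\theta'$ with index $(k,t,x,a)$. By coverage and \eqref{prop},
\begin{align*}
U_1(s_1)=\sum_{h\in\cH_t(x)}\varpi(h,a)\ell'_k(h)
&\le\cE^\varpi_t(x)+C\cN^b_{t,x,a}(u_{t,x})\\
&\le\cE^\varpi_t(x)+C\{p'_{k,t}(x,a)+\cE^b_t(x)\}\\
&\le Cp'_{k,t}(x,a)+3CT\kappa\Lambda .
\end{align*}
As $3CT\kappa<1/2$, it follows that $\Lambda\le2Cp'_{k,t}(x,a)+2d/m$. Using $p(1-p)^g\le1/(g+1)$, we find
\begin{equation}\label{small}
q'_{k,t}(x,a)\Lambda\le\frac{2CT+6d}M\le\frac{8Cd}M .
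\end{equation}

For values $k$ that are not heavy, set $u_{t,s}=0$, so that $\varepsilon_k=\ell'_k$. Define
\[
B^\varpi_t=\sum_kw'_k\sum_{x,a}q'_{k,t}(x,a)\sum_{h\in\cH_t(x)}\varpi(h,a)|\varepsilon_k(h)| .
\]
A value that is not heavy contributes at most its weight. For the heavy values, use \eqref{prop}, \eqref{small} and $\sum_k\sqrt{w'_k\eta}\le\sqrt{d\eta}$. We conclude that
\begin{equation}\label{B}
B^b_t\le36C^2d^3\eta+\frac{8Cd^{7/2}\sqrt\eta}M,\qquad
B^\pi_t\le36C^2d^3\eta+\frac{16C^2d^{9/2}\sqrt\eta}M .
\end{equation}

\smallskip\noindent\textbf{Step 4: decomposition at the last failure.} Form groups $\cG_1,\dots,\cG_T$ of size $g$ from subjects $2,\dots,M$. Let $\cD$ denote the data of $\cG_{t+1},\dots,\cG_T$, with law $P_z(\cD)$ under $b$ given $Z=z$. For $h\in\cH_t(x)$, put
\[
\Gamma^\varpi_t(h,a,s',\cD)=\varpi(h,a)\sum_zw_z\ell_z(h)\cT_t(s'|a,x,z)\,q_{z,t}(x,a)P_z(\cD).
\]
For $\varpi=b$, this is the probability that subject $1$ begins with $(h,a,s')$, that no member of $\cG_t$ is at $(x,a)$ at time $t$, and that the later groups produce $\cD$. These are disjoint observable events, so $\|\Gamma'^{\,b}_t-\Gamma^b_t\|_1\le\eta$.

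Substituting the definition of each $\varepsilon_k$ into $\Gamma'^{\,\varpi}_t$ gives
\[
\Gamma'^{\,\varpi}_t-\Gamma^\varpi_t=\varpi(h,a)\,y^\top\ell(h)+\text{remainder}.
\]
The vector $y$ depends on $(t,x,a,s',\cD)$, but not on $\varpi$ or otherwise on $h$. The remainder has $\ell_1$ norm at most $B^\varpi_t$. The first term has $\ell_1$ norm $\sum_{x,a,s',\cD}\cN^\varpi_{t,x,a}(y)$, which is at most $\eta+B^b_t$ when $\varpi=b$. Coverage therefore gives
\begin{equation}\label{Gam}
\|\Gamma'^{\,\pi}_t-\Gamma^\pi_t\|_1\le C(\eta+B^b_t)+B^\pi_t .
\end{equation}

Along a trajectory $\tau$, write $q_t=q_{z,t}(s_t,a_t)$. Then
\[
1=\prod_{j=1}^T(1-q_j)+\sum_{t=1}^Tq_t\prod_{j>t}(1-q_j).
\]
Multiplying by $w_zP^\pi_z(\tau)$ and summing over $z$ splits $P^\pi_\theta$ into $T+1$ measures. By Lemma~\ref{stitch}, the first is obtained from $P^{b,M}_\theta$ by stitching and discarding failures. The one indexed by $t$ is obtained from $\Gamma^\pi_t$ by continuing $(h,a,s')$ through stitching from $\cD$, again discarding failures. These operations do not depend on the model and do not increase $\ell_1$ distance. Hence
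\[
\|P^\pi_\theta-P^\pi_{\theta'}\|_1\le\eta+\sum_{t=1}^T\|\Gamma'^{\,\pi}_t-\Gamma^\pi_t\|_1 .
\]
Inserting \eqref{B} and \eqref{Gam} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm1}}

\textbf{Proof of attainability.} Write $\iota=\log(nMd)$. Both $J$ and $\beta$ are $O(d^5\iota)$. The bound is trivial if $n<J$, so assume $n\ge J$.

Round each probability vector of the true model to the grid, with $\ell_1$ error at most $d/Q$. The study involves at most $2nMd$ draws from these vectors. Its law therefore changes by at most $1/n$ in total variation, and each policy value changes by at most $1/n$. At a cost of $3/n$ in expected regret, we may assume that the true model $\theta$ lies in $\Theta_Q$.

Fix a round $j$ and condition on the past. Let $\mathcal L$ be the log-likelihood of the $\bar n=\lfloor n/J\rfloor$ clusters in this round. Let $\mathsf H^2(\theta')$ be the sum of squared differences between the square roots of $P^{b_j,M}_{\theta'}$ and $P^{b_j,M}_\theta$. Then
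\[
\E\exp[\{\mathcal L(\theta')-\mathcal L(\theta)\}/2]=\{1-\mathsf H^2(\theta')/2\}^{\bar n}.
\]
By Markov's inequality and a union bound, with probability at least $1-1/n$,
\[
\mathcal L(\theta')-\mathcal L(\theta)\le2\beta-\bar n\,\mathsf H^2(\theta')
\]
for all $\theta'\in\Theta_Q$ in all rounds. On this event $\theta\in\mathcal C_j$, and every $\theta'\in\mathcal C_j$ satisfies
\begin{equation}\label{mle}
\|P^{b_j,M}_\theta-P^{b_j,M}_{\theta'}\|_1\le2\mathsf H(\theta')\le4\sqrt{\beta/\bar n}=O(d^5\iota/\sqrt n).
\end{equation}
The distance $\|P^\pi_{\theta'}-P^\pi_{\theta''}\|_1$ is linear in the weights $\pi(\tau)$, so a deterministic policy maximizes it. Hence the regret on this event is at most $\min_j\Delta_j$.

It remains to find a round with coverage. Each $\mu_j$ with $j\ge1$ is uniform on a list of $\lambda=1+2KT|\mathcal S||\mathcal A|\le3d^4$ deterministic policies. Call round $j$ \emph{novel} for $(t,s,a)$ if some $v_j$ satisfies
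\[
\cN^{\mu_j}_{t,s,a}(v_j)>\sum_{i<j}\cN^{\mu_i}_{t,s,a}(v_j).
\]
Fix $(t,s,a)$. For each of its novel rounds, put
\[
x_j=\sum_{h\in\cH_t(s)}\mu_j(h,a)\,\mathrm{sign}\{v_j^\top\ell(h)\}\,\ell(h).
\]
The entries of $x_j$ lie in $[-1,1]$ and are multiples of $1/(\lambda Q^T)$. Moreover, $v_j^\top x_j>\sum_i|v_j^\top x_i|$, where $i$ runs over earlier novel rounds. Thus different subsets of the $x_j$ have different sums, as is seen by applying $v_j$ for the largest $j$ in their symmetric difference. There are at most $(2n\lambda Q^T+1)^K$ possible sums. So $(t,s,a)$ has at most $d\log_2(7nd^4Q^d)$ novel rounds.

There are at most $d^3$ triples, so some round $j\le J$ is novel for none. In that round, $b_j$ covers every component of $\mu_j$ under $\theta$, with $C=\lambda J=O(d^9\iota)$. Apply Proposition~\ref{prop1} to $(\theta,\theta'_j)$ and to $(\theta,\theta''_j)$, with $\pi=\pi_j$. By \eqref{mle},
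\[
\Delta_j=O\big(d^{36}\iota^4n^{-1/2}+d^{26}\iota^{5/2}n^{-1/4}M^{-1}\big),
\]
which proves the bound.

For the offline remark after Proposition~\ref{prop1}, use a single round with $\bar n=n$. With probability at least $1-2/n$, the maximum likelihood model in $\Theta_Q$ is then within $\eta\le4\sqrt{\beta/n}+2/n$ of the unrounded true model. Proposition~\ref{prop1} applies to this pair.

\medskip\noindent\textbf{Proof of optimality.} Lemma~\ref{root} gives the first term. For the second, let $k=d-2$, $T=k+2$ and
\[
p=\frac1{2M(k+1)n^{1/4}} .
\]
Actions are binary. The states are \emph{in}, which is the initial state, and the absorbing states \emph{out} and \emph{win}. The return is $1$ for ending in \emph{win}, and $0$ otherwise. There is a \emph{decoy} latent value of weight $1/2$, and there are \emph{lock} values $z=0,\dots,k$, each of weight $1/\{2(k+1)\}$. For $\alpha\in\{0,1\}^k$, define $\theta_\alpha$ as follows.
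\begin{itemize}[leftmargin=*]
\item At time $1$, a subject stays in with probability $p$ under a lock value, and $1/M$ under the decoy. We call such a subject an entrant.
\item There follow $k$ steps. At step $j$, under the lock value $z$, the subject stays in if $z>j$, if $z=j$ and its action differs from $\alpha_j$, or if $z<j$ and its action equals $\alpha_j$. Otherwise it goes out. Under the decoy, it goes out with probability $1/(k+2-j)$.
\item At time $T$, a subject who is still in wins if $z=0$, and otherwise goes out.
\end{itemize}
Let $\widehat\alpha$ be a draw of the $k$ actions that the learned policy takes when it stays in throughout. The expected regret is $p\,\mathbb P_\alpha(\widehat\alpha\ne\alpha)/\{2(k+1)\}$.

Let $\theta^-_\alpha$ be $\theta_\alpha$ with the win replaced by going out. Let $\theta_0$ be the model in which the lock values use the decoy's kernels after time $1$. We compare the likelihoods of a cluster under these two models. The action probabilities are common to both and are omitted.

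Under the decoy, every record of an entrant after time $1$ that does not end in a win has likelihood $1/(k+1)$. Under $\theta^-_\alpha$, every such record is consistent with exactly one lock value. To see this, suppose the entrant has survived $j$ steps. The consistent values are then $j+1,\dots,k$ and one more, namely the last step at which its action differed from $\alpha$, or $0$ if there is none. At step $j+1$, exactly one of that value and the value $j+1$ sends the entrant out.

Consider a cluster record with $r$ entrants, and let $\nu$ be the number of lock values consistent with it. Then $\nu=k+1$ if $r=0$, $\nu=1$ if $r=1$, and $\nu\le1$ otherwise. Put $x_r=p^r(1-p)^{M-r}$ and $y_r=M^{-r}(1-1/M)^{M-r}$. The likelihood ratio of $\theta^-_\alpha$ to $\theta_0$ is
\[
1+\frac{x_r\{\nu(k+1)^{r-1}-1\}}{x_r+y_r}.
\]
It equals $1$ for $r\le1$. For $r\ge2$ we have $y_r\ge M^{-r}/\mathrm e$, so the ratio differs from $1$ by at most
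\[
\mathrm e\,(k+1)^{r-1}(Mp)^r\le\frac{\mathrm e}{8\sqrt n}.
\]
Whatever the design, each cluster thus contributes at most $\mathrm e^2/(64n)$ to the Kullback--Leibler divergence. By Pinsker's inequality, the laws of the entire study under $\theta^-_\alpha$ and $\theta_0$ are within $1/4$ in total variation.

Let $E_\alpha$ be the event that $\widehat\alpha=\alpha$, or that some entrant is in at the start of all $k$ steps and plays $\alpha$. Outcomes outside $E_\alpha$ have the same probability under $\theta_\alpha$ and $\theta^-_\alpha$. Hence $\mathbb P_\alpha(E_\alpha)\le\mathbb P_0(E_\alpha)+1/4$. The expected number of entrants in the study is at most $n$, so
\[
\sum_\alpha\mathbb P_0(E_\alpha)\le n+1\le2^k/4.
\]
For some $\alpha$, therefore, $\mathbb P_\alpha(E_\alpha)\le1/2$. Its expected regret is at least $p/\{4(k+1)\}\ge1/(8d^2Mn^{1/4})$.

If $M=1$, then $r\le1$ always. The same argument applies with $p=1$ and gives $1/(4d)$. \qed

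\subsection{Analysis of Algorithm \ref{alg2}}

\begin{lemma}\label{multi}
Let $e$ have any distribution, and let $0<\delta<1$. Put $\zeta=\log\{|\Pi|(L+1)/\delta\}$, $F_{-1}=1$ and $F_l=2d^3/g_l+4\zeta/n_l$. With probability at least $1-4\delta$,
\[
\max_{\pi\in\Pi}\cV(\pi)-\cV(\widehat\pi)\le F_L+2\sum_{l=0}^L\Big(\sqrt{\frac{2F_{l-1}\zeta}{n_l}}+\frac\zeta{n_l}\Big).
\]
\end{lemma}
\begin{proof}
Fix $l$, and drop it from $\mu_{l,j}$ and $f_{l,j}$. Let $\phi_j(\pi)$ be the conditional mean of $f_j(\pi)$ given the past. Let $p^\pi_{e,t}(s,a)$ be the probability of $(S_t,A_t)=(s,a)$ under $\pi$, given $e$. Lemma~\ref{stitch} implies
\[
\phi_j(\pi)\le\E_e\sum_{t,s,a}p^\pi_{e,t}(s,a)\{1-p^{\mu_j}_{e,t}(s,a)\}^{g_l}.
\]
Averaging over $\pi\sim\mu_j$ turns each summand into $p(1-p)^{g_l}\le1/g_l$. So $\sum_\pi\mu_j(\pi)\phi_j(\pi)\le d^3/g_l$. By the definition of $\mu_j$, the total weight $\sum_\pi2^{\sum_{i\le j}f_i(\pi)}$ grows in conditional mean by a factor of at most $1+d^3/g_l$ per round. By Markov's inequality, except with probability $\delta/(L+1)$,
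\[
(\log2)\sum_jf_j(\pi)\le n_ld^3/g_l+\zeta\qquad\text{for all }\pi\in\Pi .
\]
Next, the conditional mean of $2^{-f_j(\pi)}$ is $1-\phi_j(\pi)/2\le\exp\{-\phi_j(\pi)/2\}$. Markov's inequality and a union bound give, except with probability $\delta/(L+1)$,
\[
\tfrac12\sum_j\phi_j(\pi)\le(\log2)\sum_jf_j(\pi)+\zeta\qquad\text{for all }\pi\in\Pi .
\]
Thus, with probability at least $1-2\delta$, we have $n_l^{-1}\sum_j\phi_j(\pi)\le F_l$ for all $l$ and $\pi$. Condition on a first stage with this property.

In the second stage, stitching from block $l$ alone fails with probability at most $F_l$. Given $e$ and the indices drawn for the blocks, pooling can only decrease the $q_t$ in Lemma~\ref{stitch}. The same bound therefore holds for blocks $0,\dots,l$ together. Let $\cV_l(\pi)$ be the expected stitched return from these blocks, counting a failure as $0$, and set $\cV_{-1}=0$. Lemma~\ref{stitch} gives
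\[
\cV(\pi)-F_L\le\cV_L(\pi)\le\cV(\pi).
\]

Lower blocks are searched first. So stitching succeeds without using block $l$ exactly when it succeeds from blocks $0,\dots,l-1$, and it then gives the same trajectory. It follows that $\E Y_l(\pi)=\cV_l(\pi)-\cV_{l-1}(\pi)$ and $\E Y_l(\pi)^2\le F_{l-1}$. By Bernstein's inequality, with probability at least $1-2\delta$,
\[
|\overline Y_l(\pi)-\E Y_l(\pi)|\le\sqrt{2F_{l-1}\zeta/n_l}+\zeta/n_l
\]
for all $l$ and $\pi$. Summing over $l$ bounds $|\sum_l\overline Y_l(\pi)-\cV_L(\pi)|$ uniformly in $\pi$, and the lemma follows from the definition of $\widehat\pi$.
\end{proof}

\begin{lemma}\label{net}
For each integer $N\ge1$, there is a class $\Pi_N$ with $\log|\Pi_N|=O(d^5\log(Nd))$ that contains a $2/N$-optimal policy for every model with Markov effects.
\end{lemma}
\begin{proof}
The shocks are independent over time. Hence the law of one subject depends only on the law of $(Z_t)_t$ and on the kernels averaged over $\xi_t$. These have $O(d^5)$ parameters. Rounding them to multiples of $1/(2d^2N)$ changes each policy value by at most $1/N$, since a trajectory involves $2T$ draws. Take one optimal policy for each rounded model.
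\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

\textbf{Proof of attainability.} The bound is trivial if $M<T$ or $n=1$. Otherwise, apply Lemma~\ref{multi} with $L=0$, $g_0=\lfloor M/T\rfloor$, $n_0=\lfloor n/2\rfloor$, $\Pi=\Pi_n$ and $\delta=1/n$. By Lemma~\ref{net}, the expected regret is $O(d^4/M+\sqrt{\zeta/n}+\zeta/n)$, where $\zeta=O(d^5\log(nd))$. The last term can be dropped, because regret is at most $1$.

\medskip\noindent\textbf{Proof of optimality.} Lemma~\ref{root} gives the first term. For the second, take $T=k+2\le d$ and actions $\{1,\dots,d\}$. The states are $0$ (the initial state), $1$, and the absorbing states \emph{out} and \emph{win}. The return is the indicator of winning.

Each cluster has independent fair bits $X_j(a)$ for $j\le k$ and $a\le d$. Given $\alpha\in\{1,\dots,d\}^k$, let $Y=\sum_jX_j(\alpha_j)\bmod2$, and define $\theta_\alpha$ as follows.
\begin{itemize}[leftmargin=*]
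\item At time $1$, a subject stays in state $0$ with probability $1/M$ and becomes an entrant. Otherwise it goes out.
\item At time $j+1$, for $j\le k$, an entrant who takes action $a$ moves to state $X_j(a)$.
\item At time $T$, an entrant wins if the parity of its action equals $Y$, and otherwise goes out.
\end{itemize}
This is a mixed model with $K=2^k$: let $Z=(X_j(\alpha_j))_{j\le k}$, and let the shocks generate all other bits. It is also a Markov model with $K=4$: let $Z_{j+1}$ consist of $X_j(\alpha_j)$ and the parity of $\sum_{i\le j}X_i(\alpha_i)$, and let $Z_T=Z_{T-1}$. In both cases $K\le d$. An entrant who plays $\alpha$ can always win, so the optimal value is $1/M$.

Append to the study one more cluster, consisting of a single entrant who follows the learned policy. The expected regret is $1/M$ times the probability that this entrant loses. Say that a cluster \emph{probes} $\alpha$ if, for each $j$, some entrant takes action $\alpha_j$ at time $j+1$. Let $E_\alpha$ be the event that one of the $n+1$ clusters probes $\alpha$.

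Let $\theta_0$ be the model in which $Y$ is an independent fair bit. Any collection of the bits $X_j(a)$ that omits some $X_j(\alpha_j)$ is, together with $Y$, independent and fair under both $\theta_\alpha$ and $\theta_0$. Outcomes outside $E_\alpha$ therefore have the same probability under the two models. Consequently,
\[
\mathbb P_\alpha(\text{the last entrant loses})\ge\mathbb P_0(E_\alpha^c,\ \text{the last entrant loses})=\tfrac12\mathbb P_0(E_\alpha^c).
\]

A cluster with $r$ entrants probes at most a fraction $(r/d)^k$ of the vectors $\alpha$. In the study, $r$ is binomial with mean $1$, so its factorial moments are at most $1$. Thus $\E r^k$ is at most the number of partitions of a $k$-element set, which is at most $k^k$. In the appended cluster, $r=1$. The average of $\mathbb P_0(E_\alpha)$ over $\alpha$ is therefore at most $(n+1)(k/d)^k\le1/2$. For some $\alpha$, the expected regret is at least $1/(4M)$. \qed

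\subsection{Proof of Theorem \ref{thm3}}

\textbf{Equal sizes.} A maximum is at least any weighted geometric mean. Hence
\[
\max\{n^{-1/2},n^{-1/4}M^{-1}\}\ge(nM)^{-2/5},\qquad\max\{n^{-1/2},M^{-1}\}\ge(nM)^{-1/3}.
\]
The lower bounds now follow from Theorems~\ref{thm1} and~\ref{thm2}. The upper bounds follow from the same theorems with $M=\lceil N^{1/5}\rceil$ or $M=\lceil N^{1/3}\rceil$, and $n=\lfloor N/M\rfloor$.

\medskip\noindent\textbf{Unequal sizes.} If $N<3T$, the bound is trivial. Otherwise, level $l$ uses $n_l$ clusters of size $T2^l$ and $n_l$ clusters of size less than $2T2^l$. The total number of subjects is at most $3T(L+1)4^L\le N$.

Apply Lemma~\ref{multi} with $\delta=1/N$, and put $B=2d^3+4\zeta$. Since $n_l\ge2^L\ge2^l$, we have $F_l\le B2^{-l}$ for $-1\le l\le L$. For every $l\ge0$ it follows that
\[
\sqrt{2F_{l-1}\zeta/n_l}\le2\sqrt{B\zeta}\,2^{-L}\le B2^{-L},\qquad \zeta/n_l\le B2^{-L}/4 .
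\]
The expected loss relative to $\Pi$ is thus at most $4(L+1)B2^{-L}+4/N$. Maximality of $L$ gives $4^{-L}\le12T(L+2)/N$, and $L=O(\log N)$. This proves the first bound. The second follows on taking $\Pi=\Pi_N$ from Lemma~\ref{net}. Finally, a design with $N$ subjects has at most $N$ clusters, so Lemma~\ref{root} gives the lower bound. \qed

\end{document}
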